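# THE SHAPE OF THE LEAST FAVORABLE DENSITY IN NON-INTEGER SOBOLEV CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for the $L_2$-minimax risk in Sobolev classes of densities are obtained by perturbing a wide center density, whose shape and width are largely arbitrary. We show that the minimax problem does single out one center. On the line, for smoothness $0<\beta<1$, all priors that are least favorable to second order concentrate around the translates of $\mathrm{const}\cdot(A_n^2-x^2)_+^\beta$, with an explicit radius $A_n$. We also find the second term of the minimax risk with its exact constant. Both results extend to $\mathbb R^d$, $d\ge2$, for $0<\beta\le1$.

## 1 Introduction

A solution of a minimax problem should give the value of the risk and describe the parameters that are hardest to estimate. For density estimation in the Sobolev classes

$$\mathcal S_\beta(L)=\Big\{f\in L_2(\mathbb R^d)\text{ a density}\ \Big|\ |f|_\beta^2:=\frac1{(2\pi)^d}\int|\omega|^{2\beta}|\widehat f(\omega)|^2d\omega\le L\Big\}$$

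the value is known to first order. For $d=1$, the minimax mean integrated square error is $\gamma(\beta,L)n^{-2\beta/(2\beta+1)}(1+o(1))$, where $\gamma(\beta,L)$ is Pinsker's constant. This goes back to Efroimovich and Pinsker [6]. See Schipper [18] for integer $\beta$, Dalelane [4] for all real $\beta>1/2$, and Rigollet and Tsybakov [17] for several dimensions. Efromovich [7] treats all $\beta>0$ for a closely related class.

The hardest densities are much less well understood. In [4], random waves are added to a plateau on $[-A,A]$ with $A\sim\ln n$. Neither the plateau nor the logarithm leaves a trace in Pinsker's constant. We ask what shape and width the least favorable densities really have.

The answer is a dome. For $d=1$ and $0<\beta<1$, a range that contains only non-integer classes, these densities are close in $L_1$ to a translate of

$$\mathrm{const}\cdot(A_n^2-x^2)_+^\beta,\qquad A_n\asymp n^{\frac{\beta}{(\beta+1)(2\beta+1)}}.$$

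For $\beta=1/2$ this is the semicircle density. For $d\ge2$ and $\beta=1$ we obtain the Epanechnikov density.

The dome balances two ways of improving on the minimax kernel estimator. If the center is narrow, the statistician can remove the bias that it causes. If it is wide, the statistician can exploit the non-Gaussian character of the sampling noise. We show that the second gain is a fixed amount per unit volume of the support, whatever the height of the density. This leads to a free boundary problem, whose value is the exact second-order constant of the minimax risk.

The closest precedent is the bounded normal mean. There Levit [15] and Bickel [2] found the second-order constant, and Bickel showed that approximately least favorable priors have a $\cos^2$ profile. Second-order results also exist for distribution functions (Golubev and Levit [11]) and for Gaussian sequence models attached to a bounded domain (Allard [1]). In our problem no domain is given, and the object with a limit shape is the unknown density itself. Dytso, Fauss and Poor [5] showed that in a finite Poisson model a Bayes estimator can be linear only if it does not mix coordinates. Our constant $c$ below measures exactly how far the minimax kernel is from being Bayes for this reason.

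Our results do not cover $\beta\ge1$ on the line. The upper bound for the risk comes from the minimax theorem and does not give an explicit estimator.

## 2 Minimax bounds

Throughout, $0<\beta\le1$ and $\beta<d$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2$, $v_d$ for the volume of the unit ball, and $\phi_x=\phi(\cdot-x)$. From now on, frequency integrals are taken with respect to $(2\pi)^{-d}d\omega$. Put

$$a=\min(|\omega|^\beta,1),\qquad k=1-a,\qquad s=k/a,\qquad \eta=(|\omega|^{2\beta}-1)_+.$$

The function $s$ is integrable because $\beta<d$. Let $\mathsf A,\mathsf K,\mathsf S,\mathsf O$ be the Fourier multipliers with symbols $a,k,s,\sqrt\eta$. Then $|f|_\beta^2=\|\mathsf Af\|^2+\|\mathsf Of\|^2$. The minimax kernel $K$ is given by $\widehat K=k$. Set

$$p=\int k=\frac{v_d\,\beta}{(2\pi)^d(d+\beta)},\qquad \ell=\int ak=\frac{dp}{d+2\beta},\qquad h_n=\Big(\frac{\ell}{nL}\Big)^{\frac1{d+2\beta}},\qquad P_n=\frac{p}{nh_n^d}.$$

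Here $P_n$ is Pinsker's bound. For $d=1$ it equals $\gamma(\beta,L)n^{-2\beta/(2\beta+1)}$. We also use

$$r=n^{1/(d+\beta)},\qquad m=r^\beta,\qquad\theta=\frac d{d+\beta},\qquad\text{so that } n=mr^d,\quad r^d=n^\theta.$$

Let $\int_\triangle$ denote integration in $(\omega_2,\omega_3)$ over the triples with $\omega_1+\omega_2+\omega_3=0$. It is invariant under permutations. Write $a_j=a(\omega_j)$, and likewise for the other symbols. Define

$$\begin{aligned}c={}&\frac12\int_\triangle \frac{k_1s_1(a_2-a_3)^2}{a_1+a_2+a_3}\,\mathbf 1\{|\omega_1|,|\omega_2|,|\omega_3|<1\}\\&+\frac12\int_\triangle\frac{k_2k_3s_2s_3(a_2+a_3)(k_2k_3+\eta_1)}{k_2k_3(1+a_2+a_3)+\eta_1}\,\mathbf 1\{|\omega_2|,|\omega_3|<1<|\omega_1|\}.\end{aligned}\tag{1}$$

Then $0<c<\infty$. Finally, let

$$e_0=\frac{4^\beta\,\Gamma(\frac d2+\beta)\Gamma(\frac d2+\beta+1)}{\pi^{d/2}\,\Gamma(\frac d2)},\qquad b=\Big(\frac{(d+2\beta)e_0}{d\,c\,v_d}\Big)^{\frac1{2(d+\beta)}},\qquad J_*=\frac{2(d+\beta)}{d+2\beta}\,c\,v_db^d.$$

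For $n$ i.i.d. observations, let $R_n=\inf_{\widetilde f_n}\sup_{\mathcal S_\beta(L)}E_f\|\widetilde f_n-f\|^2$, and let $\mathcal B_n(\Pi)$ be the Bayes risk of a prior $\Pi$.

**Theorem 1** *As $n\to\infty$,*

$$R_n=P_n\Big(1-\frac{J_*+o(1)}{p}\;n^{-\frac\beta{d+\beta}}\Big).$$

**Theorem 2** *Let $f_n^*$ be the density proportional to $(A_n^2-|x|^2)_+^\beta$, where $A_n=b\,h_n\,n^{1/(d+\beta)}$. Let $\Pi_n$ be any priors on $\mathcal S_\beta(L)$ with $R_n-\mathcal B_n(\Pi_n)=o(P_n-R_n)$. Then*

$$\inf_{z\in\mathbb R^d}\|f-f_n^*(\cdot-z)\|_1\longrightarrow0\qquad\text{in }\Pi_n\text{-probability}.$$

Such priors exist. Since $\|f\|^2\le C(\int f)^2+|f|_\beta^2$, estimators may be restricted to take values in a ball of $L_2$. They then form a convex, weak\* compact set on which each risk is convex and lower semicontinuous. By Sion's minimax theorem [19], the minimax risk is the supremum of the Bayes risks of finitely supported priors. The same holds in the Poisson model below.

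The proof has three steps.

1) We pass to a Poisson model and write the Bayes risk as Pinsker's bound minus a nonnegative deficiency.

2) We show that every prior has deficiency at least $(J_*+o(1))r^d$, and that equality forces the dome (Theorem 3).

3) We construct a prior attaining this value and condition it to satisfy the constraints of the class (Theorem 4).

Let $N$ be a Poisson process with random intensity $\lambda$ and mass $M=\int\lambda$. Since $\|K\|^2=p-\ell$, the estimator $K*N$ has risk $(p-\ell)M+\|\mathsf A\lambda\|^2$ at $\lambda$. Put $V=E[\lambda|N]-K*N$. By Pythagoras' theorem,

$$E\|E[\lambda|N]-\lambda\|^2=(p-\ell)EM+E|\lambda|_\beta^2-D,\qquad D:=E\|V\|^2+E\|\mathsf O\lambda\|^2.\tag{2}$$

We call $D$ the deficiency. Let $\mathcal B_n^\circ$ and $R_n^\circ$ be the Bayes and minimax risks on $\mathcal S_\beta(L)$ when the sample size is Poisson with real mean $n$. The substitution $\lambda(x)=nh_n^df(h_nx)$ gives $M=n$ and $|\lambda|_\beta^2\le\ell n$, and multiplies the loss by $n^2h_n^d$. Hence

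$$\mathcal B_n^\circ(\Pi)\le P_n\Big(1-\frac D{pn}\Big).\tag{3}$$

The limit of $r^{-d}D$ is described by the functional

$$J(u)=|u|_\beta^2+c\,|\{u>0\}|,\qquad 0\le u\in L_1\cap L_2.$$

Let $\rho_*$ be the density proportional to $(b^2-|x|^2)_+^\beta$.

**Lemma 1** *We have $J(u)\ge J_*(\int u)^\theta$ and $J(\rho_*)=J_*$. If $\int u_j\to1$ and $J(u_j)\to J_*$, then $\inf_z\|u_j-\rho_*(\cdot-z)\|_1\to0$.*

**Theorem 3** *Along a sequence $n\to\infty$, consider priors on intensities of mass $n$ such that $r^{-d}D\to D_\infty<\infty$. Then $D_\infty\ge J_*$. If $D_\infty=J_*$, then $\inf_z\|\lambda(r\,\cdot)/m-\rho_*(\cdot-z)\|_1\to0$ in probability.*

Both are proved in Section 3.

For the construction we need the variational meaning of $c$. Given a frequency triple and real numbers $q_1,q_2,q_3$, put

$$B=q_1s_2s_3+q_2s_1s_3+q_3s_1s_2,\qquad \tau_1=s_1(s_2+s_3),$$

and define $\tau_2,\tau_3$ cyclically. Then

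$$c=\frac16\int_\triangle\min_q\mathcal C(q),\qquad \mathcal C(q)=\sum_{\rm cyclic}\Big\{a_1^2a_2a_3(B-\tau_1)^2+\eta_1s_2s_3q_1^2\Big\}.\tag{4}$$

To check this, distinguish three cases.

- If all three frequencies lie in the unit ball, the best $B$ is the mean of the $\tau_j$ with weights $a_j$. Since $\tau_2-\tau_3=s_1(a_3-a_2)/(a_2a_3)$, this gives the first term of (1).
- If only $\omega_1$ lies outside, then $\mathcal C=(a_2a_3+\eta_1/(s_2s_3))B^2+a_2a_3(a_2+a_3)(B-s_2s_3)^2$. This case and its permutations give the second term.
- If at least two lie outside, then $\mathcal C=0$.

In each case the minimum is attained with $q_1=q_2=q_3\in[0,1]$.

Let $\mathcal T$ be the space of real Schwartz functions whose Fourier transforms have compact support avoiding the origin and the unit sphere. All our multipliers, as well as $\mathsf A^{-1}$ and $\mathsf S^{1/2}$, preserve $\mathcal T$. Consider bilinear operators given by finite sums

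$$\mathsf q(u,u')(x)=\sum_i c_i\,(u,\varphi_{i,x})(u',\varphi_{i,x}),\qquad c_i\in\mathbb R,\quad\varphi_i\in\mathcal T.$$

We include the reflection of each $\varphi_i$ with the same coefficient. The symbol $q(\omega_2,\omega_3)=\sum c_i\widehat\varphi_i(\omega_2)\widehat\varphi_i(\omega_3)$ is then real, even and symmetric. By polarization, these symbols are dense among such functions in $L_2(s_2s_3\,d\omega_2d\omega_3)$.

Put $q_1=q(\omega_2,\omega_3)$, and cyclically. Since $as\le1$ and $\eta_1$ is bounded where $s_2s_3>0$, the integral $\int_\triangle\mathcal C(q)$ is continuous on this $L_2$ space. So for given $\varepsilon>0$ we can fix $\mathsf q$ and a function $0\le w\in C_c^\infty$ such that

$$\frac16\int_\triangle\mathcal C(q)<c+\varepsilon,\qquad\int w^2=1,\qquad J(w^2)<J_*+\varepsilon.\tag{5}$$

To obtain $w$, mollify $\rho_*$, add a small constant, take the square root, cut off smoothly just outside the support of the mollified function, and normalize.

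Let $\xi$ be white noise on $\mathbb R^d$. Then $U=\mathsf S^{1/2}\xi$ is a smooth stationary Gaussian field with spectral density $s$. Put

$$Q=\tfrac12\big(\mathsf q(U,U)-E\,\mathsf q(U,U)\big),\qquad\mu(x)=\sqrt m\,w(x/r),\qquad\bar\mu=\sqrt{1+\mu^2}.$$

Our prior is the law of

$$\lambda=\mu^2g(Y),\qquad Y=\frac U{\bar\mu}+\frac Q{\bar\mu^2},\qquad g(y)=1+\tfrac12\sin2y.\tag{6}$$

The field $U$ is the usual Pinsker perturbation. The quadratic term $Q$ supplies the least favorable third moments.

**Lemma 2** *Under the prior (6), let $I$ be any function of $\lambda$ taking at most $n^8$ values. Let $D_I$ be the deficiency when $E[\lambda|N]$ is replaced by $E[\lambda|N,I]$. Then*

$$\limsup_{n\to\infty}r^{-d}D_I\le|w^2|_\beta^2+(c+\varepsilon)\,|\{w>0\}|.$$

The proof is in Section 3. The lemma lets us reveal the mass and the Sobolev norm of $\lambda$ to the statistician. This is needed because their fluctuations can exceed the term that we want to compute.

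**Theorem 4** *As the real number $n$ tends to infinity, $R_n^\circ\ge P_n\big(1-(J_*+o(1))/(pm)\big)$.*

**Proof** Let $\mathcal R(M,T)$ be the minimax risk over intensities with mass $M$ and $|\lambda|_\beta^2\le T$. Put

$$\Delta(M)=\inf_{T>0}\{(p-\ell)M+T-\mathcal R(M,T)\}.$$

By (2), $0\le\Delta(M)\le(p-\ell)M$. Dilation gives $\mathcal R(n,T)=pn\,(T/\ell n)^{\ell/p}R_n^\circ/P_n$. Minimizing over $T$, we find

$$\Delta(n)=(p-\ell)n\Big(1-(R_n^\circ/P_n)^{p/(p-\ell)}\Big).$$

It therefore suffices to prove $\limsup n^{-\theta}\Delta(n)\le J_*$.

The function $\Delta$ is subadditive. Indeed, draw $\lambda_1,\lambda_2$ independently from finitely supported, nearly least favorable priors for $(M_1,T_1)$ and $(M_2,T_2)$, and form $\lambda_1+\lambda_2(\cdot-z)$. As $|z|\to\infty$, the cross term in its squared Sobolev norm vanishes by the Riemann–Lebesgue lemma. Revealing the two Poisson processes separately can only lower the Bayes risk. As $\mathcal R$ is continuous in $T$, it follows that

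$$\mathcal R(M_1+M_2,T_1+T_2)\ge\mathcal R(M_1,T_1)+\mathcal R(M_2,T_2).$$

Now use the prior (6), with $M=\int\lambda\in[n/2,3n/2]$ and $T=|\lambda|_\beta^2$. From $|\lambda-\mu^2|\le\mu^2|Y|$ we get $M/n\to1$ in probability and $E\|\mathsf A\lambda\|^2=O(n)$. With Lemma 2 this gives $ET=O(n)$.

If $T\le n^2$, let $I=(M_I,T_I)$, where $M_I$ is $M$ rounded down to a multiple of $n^{-4}$ and $T_I$ is $T$ rounded up to an integer. Otherwise let $I=\infty$.

For finite $I$, the intensity $\lambda'=\lambda M_I/M$ belongs to the class $(M_I,T_I)$. Take an estimator for this class with norm at most $Cn$ and maximal risk at most $\mathcal R(M_I,T_I)+1$. The Poisson laws of $\lambda$ and $\lambda'$ differ by at most $n^{-4}$ in total variation, and $\|\lambda-\lambda'\|\le Cn^{-4}$. For large $n$, the risk of this estimator at $\lambda$ is thus at most

$$(p-\ell)M+T-\Delta(M_I)+3.$$

For $I=\infty$, the estimator $0$ has loss $O(mn)\le T$. Identity (2) remains valid with $I$ revealed, so

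$$E\big[\Delta(M_I)\mathbf 1\{I\ne\infty\}\big]\le D_I+3.$$

By Lemma 2 and (5), with $\varepsilon$ arbitrary, there are numbers $M_n\sim n$ with $\Delta(M_n)\le(J_*+o(1))n^\theta$.

Fix $0<\delta<1$ and apply this with $(1-\delta/2)n$ in place of $n$. Every large $n$ then admits $M\in[(1-\delta)n,n)$ with $\Delta(M)\le(J_*+\delta)n^\theta$. Repeat with the remainder $n-M$ until it is bounded. Subadditivity yields

$$\Delta(n)\le\frac{J_*+\delta}{1-\delta^\theta}\,n^\theta+O(1).$$

Let $\delta\to0$. $\square$

**Proof** of **Theorems 1 and 2** Put $n_\pm=n\pm\sqrt n\ln n$. Since $\beta<d$, we have $P_{n_\pm}/P_n=1+o(1/m)$. A Poisson variable with mean $n_+$ falls below $n$, or one with mean $n_-$ exceeds $n$, with probability smaller than every power of $1/n$. Bayes risks are uniformly bounded and decrease with the sample size. Hence, uniformly in $\Pi$,

$$\mathcal B_{n_+}^\circ(\Pi)-o(P_n/m)\le\mathcal B_n(\Pi)\le\mathcal B_{n_-}^\circ(\Pi)+o(P_n/m).\tag{7}$$

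Theorem 4 now gives the lower bound in Theorem 1. Together with (3) and (7), it also gives $P_n-R_n=O(P_n/m)$.

Take any priors with $\mathcal B_n(\Pi_n)=R_n-o(P_n/m)$. By (3), (7) and the lower bound, their deficiencies at $n_-$ satisfy $\limsup r^{-d}D\le J_*$. Theorem 3 forces $r^{-d}D\to J_*$. Inserting this in (3) and (7) gives the upper bound in Theorem 1. The equality case of Theorem 3, written in the original coordinates, is Theorem 2. $\square$

## 3 Remaining Proofs

We use the spectral form of the second Wiener chaos (see [13]). Let $X$ be a centered stationary Gaussian field with spectral density $f_X$. Let $F$ be a square integrable field, jointly stationary with $X$, and write $F(\phi)=\int\phi F$. There is a function $\mathsf b$, symmetric in $\omega_2,\omega_3$, such that for $\phi_j\in\mathcal T$

$$E[F(\phi_1)X(\phi_2)X(\phi_3)]=\int_\triangle\mathsf b\;\widehat\phi_1(\omega_1)\widehat\phi_2(\omega_2)\widehat\phi_3(\omega_3).$$

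We call $\mathsf b$ the kernel of $F$ against $X$. The projection of $F(0)$ on the second chaos of $X$ has second moment

$$\frac12\int_\triangle\frac{|\mathsf b|^2}{f_X(\omega_2)f_X(\omega_3)},\tag{8}$$

where the integral is taken over the set on which the denominator is positive.

**Proof** of **Theorem 3** We may pass to subsequences freely. We study the data around a typical point, as in the local equilibrium arguments for hydrodynamic limits [12].

For a random function $F$, put $\langle F\rangle=r^{-d}E\int F(x)dx$. Let $H$ be the Hilbert space with norm $\|F\|_H^2=\langle|F|^2\rangle$. Both $V$ and $O:=\mathsf O\lambda$ are bounded in $H$.

In this proof $N(\phi)$ denotes the function $x\mapsto\int\phi_x\,dN$, and similarly for other fields. We put $Z=N/\sqrt m$ and $U=\lambda/\sqrt m$.

*Step 1: the spectrum of $\lambda$.* Let $\sigma=E|\widehat\lambda|^2$. Then

$$E|\widehat N|^2=\sigma+n,\qquad E\,\widehat V\,\overline{\widehat N}=a(\sigma+n)-n.$$

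Expanding $E|\widehat V-a\widehat N|^2\ge0$ and adding $\eta\sigma$ gives

$$|\omega|^{2\beta}\sigma\le E|\widehat V|^2+\eta\sigma+2an.\tag{9}$$

Use (9) for $|\omega|\le2$ and $\sigma\le C\eta\sigma$ for $|\omega|>2$. For $1\le y\le r$ we obtain

$$\frac1{mn}\int_{|\omega|\ge y/r}\sigma\le Cy^{-2\beta}+\frac Cm.$$

In particular, $U(\phi)$ and $Z(\phi)$ are bounded in $H$ for $\phi\in\mathcal T$. Since also $\sigma\le n^2$, the integral $\int\sigma/(mn)$ is bounded.

Fix an even Schwartz density $\chi$ with $\widehat\chi$ supported in the unit ball. Define $\chi_n$ by $\widehat\chi_n(\omega)=\widehat\chi(r\omega/\ln n)$. The local height and its estimate are

$$\bar\rho=\lambda(\chi_n)/m,\qquad\widetilde\rho=N(\chi)/m.$$

They are nonnegative and bounded in $H$, and $\langle\bar\rho\rangle=\langle\widetilde\rho\rangle=1$. If $\psi_n\to\psi$ in $L_1\cap L_2$, the spectral bounds and Plancherel's theorem give

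$$\frac{N(\psi_n)}m=\frac{\lambda(\psi_n)}m+o_H(1)=\bar\rho\int\psi+o_H(1),\qquad\frac\lambda m=\bar\rho+o_H(1).\tag{10}$$

Split $V=V^{\rm lo}+V^{\rm hi}$ at frequency $|\omega|=(\ln n)/r$. By (9),

$$E|\bar\rho(r\,\cdot)|_\beta^2\le\|V^{\rm lo}\|_H^2+O\big(r^{-d}(\ln n)^{d+\beta}\big).\tag{11}$$

We may assume that $\|V^{\rm hi}\|_H$ and $\|O\|_H$ converge.

*Step 2: two identities.* At a fixed point $x$, define operators on functions of $N$ by

$$\mathcal P_\psi G=\int\psi_x(y)\,G(N-\delta_y)\,N(dy),\qquad\mathcal Y_\psi G=\mathcal P_\psi G-N(\mathsf K\psi)G.$$

Mecke's formula [14] says that $E\,\mathcal P_\psi G=E[\lambda(\psi)G]$. Therefore

$$E\,\mathcal Y_\psi G=E[V(\psi)G].\tag{12}$$

The operators $\mathcal P_\psi$ commute, and $\mathcal P_\psi(N(\phi)G)=N(\phi)\mathcal P_\psi G-\mathcal P_{\psi\phi}G$. It follows that

$$\mathcal Y_{\phi_1}\mathcal Y_{\phi_2}-\mathcal Y_{\phi_2}\mathcal Y_{\phi_1}=\mathcal P_{\psi_{12}},\qquad\psi_{12}:=\phi_1\mathsf K\phi_2-\phi_2\mathsf K\phi_1.$$

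Taking expectations and using (12), we get

$$E[V(\phi_1)\mathcal Y_{\phi_2}G-V(\phi_2)\mathcal Y_{\phi_1}G]=E[\lambda(\psi_{12})G].\tag{13}$$

This identity is what prevents $V$ from being small.

*Step 3: the local Gaussian limit.* For $\phi,\psi\in\mathcal T$ and $t\ge0$, take

$$G=G_{\phi,t}=\exp(iZ(\phi)-t\widetilde\rho)=\exp N(\phi^{(n)}),\qquad\phi^{(n)}=\frac{i\phi}{\sqrt m}-\frac{t\chi}m.$$

Then $G-1$ is integrable and bounded in $H$. By (10),

$$\frac{\mathcal Y_\psi G}{\sqrt m}=G\Big\{Z(\mathsf A\psi)+\frac{N\big(\sqrt m\,\psi(e^{-\phi^{(n)}}-1)\big)}m\Big\}=G\{Z(\mathsf A\psi)-i(\psi,\phi)\widetilde\rho\}+o_H(1).\tag{14}$$

Since $\int\psi=0$, we have $\langle V(\psi)G\rangle=\langle V(\psi)(G-1)\rangle=O(1)$. Apply (12) to the middle expression in (14), and write $G=1+(G-1)$. The part multiplied by $1$ is computed from $\langle N(\psi')\rangle=m\int\psi'$, and the other part from (10). This gives

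$$\langle Z(\mathsf A\psi)G\rangle=i(\psi,\phi)\langle\widetilde\rho\,G\rangle+o(1).\tag{15}$$

Put $v=(\phi,\mathsf A^{-1}\phi)$ and consider the function

$$y\mapsto\langle G_{y\phi,\;t+(1-y^2)v/2}-1\rangle,\qquad0\le y\le1.$$

Its derivative is bounded, and tends to zero by (15) with $\psi=\mathsf A^{-1}\phi$. Thus $\langle G_{\phi,t}-G_{0,t+v/2}\rangle\to0$ for every $t\ge0$. The second derivatives in $t$ are bounded by $2\langle\widetilde\rho^{\,2}\rangle$, so the first derivatives also tend to zero.

The laws of $\widetilde\rho$ under the probability measures $\langle\widetilde\rho\;\cdot\,\rangle$ are tight. Let them converge to $\alpha$ on $[0,\infty)$. We have shown that

$$\langle\widetilde\rho\,G_{\phi,t}\rangle\longrightarrow\int e^{-t\rho-\rho(\phi,\mathsf A^{-1}\phi)/2}\,\alpha(d\rho).\tag{16}$$

So under these measures $(\widetilde\rho,Z)$ converges in finite-dimensional law. Given the limiting height $\rho$, the field $Z$ is Gaussian with spectral density $\rho/a$.

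Next, $E[G|\lambda]=\exp\lambda(e^{\phi^{(n)}}-1)$. The exponential is Lipschitz on the left half-plane, so (10) gives

$$E[G|\lambda]=\exp\big(iU(\phi)-(t+\|\phi\|^2/2)\bar\rho\big)+o_H(1).\tag{17}$$

Also $\langle(\bar\rho-\widetilde\rho)G\rangle=\langle(\bar\rho-\widetilde\rho)(G-1)\rangle\to0$. By tightness, (16) and the uniqueness of Laplace transforms, $(\bar\rho,U)$ converges under $\langle\bar\rho\;\cdot\,\rangle$ as well. Its height has law $\alpha$, and given $\rho$ the field $U$ is Gaussian with spectral density $\rho s$.

*Step 4: no mass lies at height zero.* Call $\phi_1,\phi_2\in\mathcal T$ a regular pair if the sum of their Fourier supports avoids the origin and the unit sphere. Then $\psi_{12}\in\mathcal T$, and

$$\langle U(\psi_{12})G\rangle=\langle Z(\mathsf K\psi_{12})G\rangle+m^{-1/2}\langle V(\psi_{12})G\rangle.$$

Put $G_j=G\{Z(\mathsf A\phi_j)-i(\phi_j,\phi)\widetilde\rho\}$. Since $\mathsf K=\mathsf A\mathsf S$, equations (13)–(15) yield

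$$\langle V(\phi_1)G_2-V(\phi_2)G_1\rangle=i(\mathsf S\psi_{12},\phi)\langle\widetilde\rho\,G\rangle+o(1).\tag{18}$$

Choose $\widehat\phi_1$ and $\widehat\phi_2$ nonnegative, nonzero, and supported near $|\omega|=1/2$ and $|\omega|=1/4$ respectively. This pair is regular, and $(\mathsf S\psi_{12},\psi_{12})>0$. Take $\phi=\sqrt t\,\psi_{12}$.

Because $t\widetilde\rho^{\,2}e^{-2t\widetilde\rho}\le\widetilde\rho$, the left side of (18) is bounded uniformly in $n$ and $t$. By (16), the modulus of the right side has limit at least $\sqrt t\,(\mathsf S\psi_{12},\psi_{12})\,\alpha\{0\}$. Letting $t\to\infty$ proves $\alpha\{0\}=0$.

*Step 5: limits of $V$ and $O$.* Put $\nu(d\rho)=\alpha(d\rho)/\rho$. Write $E_\rho$ for expectation under the Gaussian laws of Step 3.

For finitely many test functions, the image of $\langle\cdot\rangle$ under $(\widetilde\rho,Z(\phi_1),\dots,Z(\phi_l))$ converges vaguely on $(0,\infty)\times\mathbb R^l$ to the corresponding image of $\int E_\rho[\cdot]\,d\nu$. No mass of the weight $\rho+|z|^2$ is lost. Indeed, $\langle\widetilde\rho\rangle=1=\int\rho\,d\nu$, and (12) with $G=N(\phi)$ and $\psi=\mathsf A^{-1}\phi$ gives

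$$\langle Z(\phi)^2\rangle\to(\phi,\mathsf A^{-1}\phi)=\int E_\rho Z(\phi)^2\,d\nu.$$

Call a continuous function $F(\rho,z)$ admissible if $|F|^2\le C(\rho+|z|^2)$. Write $F_n=F(\widetilde\rho,Z(\phi_1),\dots,Z(\phi_l))$. For admissible $F$ we thus have $\|F_n\|_H^2\to\int E_\rho|F|^2d\nu$.

Take limits along a fixed free ultrafilter. By the Riesz representation theorem, there is $V_\infty(\rho,Z)$ such that for all admissible $F$

$$\lim\langle V^{\rm hi}F_n\rangle=\int E_\rho[V_\infty F]\,d\nu,\qquad\text{and}\qquad\int E_\rho V_\infty^2\,d\nu\le\lim\|V^{\rm hi}\|_H^2.$$

Shifting $Z$ turns $V_\infty$ into a stationary field. We claim that for $\phi\in\mathcal T$,

$$\lim\langle V(\phi)F_n\rangle=\int E_\rho[V_\infty(\phi)F]\,d\nu.$$

By approximation it suffices to treat Lipschitz $F$ with compact support in $(0,\infty)\times\mathbb R^l$. For large $n$,

$$\langle V(\phi)F_n\rangle=\int\phi(y)\,\langle V^{\rm hi}F_n(\cdot-y)\rangle\,dy.$$

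The bracket is uniformly bounded and uniformly Lipschitz in $y$, since the gradients of $\widetilde\rho$ and $Z(\phi_j)$ are bounded in $H$. The limit may therefore be taken under the integral. By (10), $\widetilde\rho(\cdot-y)=\widetilde\rho+o_H(1)$, and the claim follows.

The same construction applies to $O$ and $(\bar\rho,U)$, since $\langle U(\phi)^2\rangle=\langle Z(\phi)^2\rangle-\|\phi\|^2$. It produces $O_\infty(\rho,U)$ with the analogous properties. By stationarity, $E_\rho V_\infty(\phi)=E_\rho O_\infty(\phi)=0$ for $\phi\in\mathcal T$.

*Step 6: the cost per unit volume.* For $t>0$, the functions $G_j$ in (18) are admissible. Pass to the limit and use the uniqueness of Laplace transforms in $t$. The limiting identity then holds under $E_\rho$ for $\nu$-almost every $\rho$, simultaneously for countably many test functions. Take $\phi=y\phi_3$ with $y$ rational, and differentiate at $y=0$:

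$$E_\rho[V_\infty(\phi_1)Z(\mathsf A\phi_2)Z(\phi_3)]-E_\rho[V_\infty(\phi_2)Z(\mathsf A\phi_1)Z(\phi_3)]=\rho\,(\mathsf S\psi_{12},\phi_3).$$

Write the kernel of $V_\infty$ against $Z$ as $\rho a_1B_1$, and define $B_2,B_3$ by permuting the frequencies. Regular pairs localize near almost every $(\omega_1,\omega_2)$. Hence, almost everywhere,

$$a_1a_2(B_1-B_2)=s_3(k_2-k_1),\qquad\text{that is,}\qquad B_1+\tau_1=B_2+\tau_2.$$

So there is a single function $B$ with $B_j=B-\tau_j$ for $j=1,2,3$.

Since $\mathsf K\mathsf O=0$, we have $V(\mathsf O\phi_1)=E[O(\phi_1)|N]$. Consequently

$$\langle V(\mathsf O\phi_1)(G-1)\rangle=\langle O(\phi_1)(E[G|\lambda]-1)\rangle.$$

Insert (17), pass to the limit in the same way, and compare the terms quadratic in $\phi$. We get

$$E_\rho[V_\infty(\mathsf O\phi_1)Z(\phi)^2]=E_\rho[O_\infty(\phi_1)U(\phi)^2].$$

The kernel of $O_\infty$ against $U$ is therefore $\rho\sqrt{\eta_1}\,B$, because $a_1=1$ and $\tau_1=0$ wherever $\eta_1>0$. By (8), symmetrization and the cases listed after (4),

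$$E_\rho V_\infty^2+E_\rho O_\infty^2\ge\frac12\int_\triangle\Big\{a_1^2a_2a_3|B-\tau_1|^2+\frac{\eta_1|B|^2}{s_2s_3}\mathbf 1\{s_2s_3>0\}\Big\}\ge c.$$

Integrating with respect to $\nu$ gives

$$\lim\big(\|V^{\rm hi}\|_H^2+\|O\|_H^2\big)\ge c\,\nu(0,\infty).\tag{19}$$

*Step 7: conclusion.* For fixed $\varepsilon>0$, Step 3 shows that

$$\limsup\langle\mathbf 1\{\bar\rho>\varepsilon\}\rangle\le\nu(0,\infty),\qquad\langle(\bar\rho-\varepsilon)_+\rangle\to\int(1-\varepsilon/\rho)_+\,d\alpha.$$

By Step 4, the last integral tends to $1$ as $\varepsilon\to0$. Put $u_n=(\bar\rho(r\,\cdot)-\varepsilon_n)_+$, with $\varepsilon_n\to0$ slowly enough. Truncation does not increase $|\cdot|_\beta$, since $\beta\le1$. By (11) and (19),

$$\int u_n\le1,\qquad E\int u_n\to1,\qquad\limsup EJ(u_n)\le D_\infty.$$

Lemma 1 gives $J(u_n)\ge J_*\int u_n$, so $D_\infty\ge J_*$.

If $D_\infty=J_*$, then $J(u_n)\to J_*$ and $\int u_n\to1$ in probability. By Lemma 1, $u_n$ approaches the translates of $\rho_*$ in $L_1$, and hence so does $\bar\rho(r\,\cdot)$. By (10), $\|\lambda(r\,\cdot)/m-\bar\rho(r\,\cdot)\|\to0$ in probability. Finally, the $L_1$ distance from a density $f$ to $\rho_*$ is $2\int(\rho_*-f)_+$, an integral over a ball of radius $b$. The assertion for $\lambda(r\,\cdot)/m$ follows. $\square$

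**Proof** of **Lemma 1** Getoor's formula [9], which is elementary for $\beta=1$, states that in the unit ball

$$(-\Delta)^\beta(1-|x|^2)_+^\beta=4^\beta\,\Gamma(1+\beta)\,\Gamma(\tfrac d2+\beta)/\Gamma(\tfrac d2).$$

By scaling and the Cauchy–Schwarz inequality, a function vanishing outside the centered ball of radius $y$ satisfies $|u|_\beta^2\ge e_0y^{-d-2\beta}(\int u)^2$. Equality holds exactly for multiples of $(y^2-|x|^2)_+^\beta$.

Symmetric decreasing rearrangement preserves $\int u$ and $|\{u>0\}|$, and does not increase $|u|_\beta$. Hence

$$J(u)\ge\min_{y>0}\Big\{e_0y^{-d-2\beta}\Big(\int u\Big)^2+c\,v_dy^d\Big\}=J_*\Big(\int u\Big)^\theta.$$

The density $\rho_*$ attains this bound, and any other minimizing density has rearrangement $\rho_*$.

For $\beta<1$, equality in the rearrangement inequality forces $u$ to be a translate of its rearrangement [8, Theorem A.1]. For $\beta=1$, the same holds when the rearrangement has nonzero gradient almost everywhere on its support [3], as $\rho_*$ does. So the minimizing densities are the translates of $\rho_*$.

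The last assertion follows by concentration-compactness [16]. The measures $|\{u_j>0\}|$ are bounded, so $\|u_j\|$ is bounded below. Mollification at scale $\delta$ changes $u_j$ by $O(\delta^\beta)$ in $L_2$. For small fixed $\delta$, the mollified functions thus have $L_2$ norms, and hence suprema, bounded below. After translations, a subsequence of $u_j$ therefore converges weakly in $H^\beta$ and almost everywhere to some $u$ of mass $M\in(0,1]$.

Put $u_j'=(|u_j-u|-\delta)_+$, where $\delta>0$ is now arbitrary. Weak convergence gives $|u_j'|_\beta^2\le|u_j|_\beta^2-|u|_\beta^2+o(1)$. The set $\{u>0\}$ has finite measure by Fatou's lemma, so pointwise convergence gives

$$|\{u_j'>0\}|\le|\{u_j>0\}|-|\{u>0\}|+o(1).$$

Moreover, $\int u_j'\ge1-M-C\delta-o(1)$. Letting $j\to\infty$ and then $\delta\to0$, we obtain

$$J_*\ge J(u)+J_*(1-M)^\theta\ge J_*\big(M^\theta+(1-M)^\theta\big).$$

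As $\theta<1$, this forces $M=1$ and $J(u)=J_*$. So $u$ is a translate of $\rho_*$, and Scheffé's lemma gives convergence in $L_1$. $\square$

**Proof** of **Lemma 2** We subtract from $\lambda-K*N$ a function whose conditional mean is negligible, and compute the norm of what remains. The tool is the integration by parts underlying the van Trees inequality [10], carried one order further.

We return to the notation of (6), and $\xi(\phi)$, $U(\phi)$ now denote ordinary integrals. Call a random function negligible if its expected squared norm is $o(r^d)$.

*Step 1: scores.* Let $\partial_v$ denote differentiation with respect to $\xi$ in the direction $v\in L_2$, with $N$ held fixed. Put

$$\varpi=(g'/g)(Y),\qquad\zeta=\mu^2/\bar\mu^2,\qquad W(\psi)=\int\frac\psi{\bar\mu}\,(dN-\lambda\,dy).$$

Define

$$\begin{aligned}\delta(v)&=\xi(v)-\int\partial_v\ln g(Y)\,(dN-\lambda\,dy)\\&=\xi(v)-W\Big(\varpi\big\{\mathsf S^{1/2}v+\mathsf q(U,\mathsf S^{1/2}v)/\bar\mu\big\}\Big).\end{aligned}$$

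For fixed $N$, the likelihood relative to the intensity $\mu^2$ is smooth in $\xi$ and bounded away from $0$ and $\infty$. Gaussian integration by parts gives

$$E[F\delta(v)|N]=E[\partial_vF|N]\tag{20}$$

for smooth $F$ which, together with its derivative, has all moments. This covers every $F$ used below.

Given $\xi$, the joint cumulant of $W(\psi_1),\dots,W(\psi_l)$ for $l\ge2$ is

$$\int\psi_1\cdots\psi_l\,\lambda\bar\mu^{-l},\qquad\text{where }0\le\lambda\bar\mu^{-l}\le\tfrac32\zeta.\tag{21}$$

*Step 2: expansion.* The gradient of $\mu$ is uniformly bounded, and $\zeta$ is a $1$-Lipschitz function of $\mu$. Scaling and dominated convergence give

$$|\zeta|_\beta^2\le|\mu|_\beta^2=o(r^d),\qquad\|\nabla\zeta\|^2\le\|\nabla\mu\|^2=o(r^d),\qquad\int_{\{\mu>0\}}\bar\mu^{-2}=o(r^d).\tag{22}$$

Write

$$\lambda=\mu^2+\mu U+\zeta Q+\mathcal E,\qquad\mathcal E=(\mu^2/\bar\mu-\mu)U+\mu^2(g(Y)-1-Y).$$

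We have $|g(y)-1-y|\le C|y|^3$ and $|g'(y)-1|\le Cy^2$. So $|\mathcal E|+|\nabla\mathcal E|$ is at most $\mathbf 1\{\mu>0\}/\bar\mu$ times a fixed polynomial in $|U|,|Q|,|\nabla U|,|\nabla Q|$. By (22), $\mathsf A\mathcal E$ and $\mathsf O\mathcal E$ are negligible.

Let $X$ be a centered stationary field with integrable spectral density $f_X$, and let $u$ be deterministic. Since $|a(\omega+\omega')-a(\omega)|\le|\omega'|^\beta$,

$$\begin{aligned}E\|\mathsf A(uX)-u\mathsf AX\|^2&=\iint|\widehat u(\omega')|^2f_X(\omega)\big(a(\omega+\omega')-a(\omega)\big)^2\le|u|_\beta^2\,EX(0)^2,\\E\|\mathsf O(uX)\|^2&=\iint|\widehat u(\omega')|^2f_X(\omega)\,\eta(\omega+\omega').\end{aligned}\tag{23}$$

We have $\int s(\omega)\eta(\omega+\omega')\le C|\omega'|^2$. For small $\omega'$, this holds because the integrand is $O(|\omega'|)$ and is supported in a shell of width $|\omega'|$. Thus $\mathsf O(\mu U)$ is negligible. So is $\mathsf O\mu^2$, by scaling.

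The spectrum of $Q$ is bounded, and on it $|\eta(\omega+\omega')-\eta(\omega)|\le C(|\omega'|+|\omega'|^2)$. Since $r^{-d}\|\zeta\|^2\to|\{w>0\}|$, we conclude that

$$r^{-d}E\|\mathsf O\lambda\|^2\longrightarrow|\{w>0\}|\cdot\frac12\int_\triangle\eta_1s_2s_3q_1^2.\tag{24}$$

Let $\widehat\kappa=\sqrt{ak}$. Then $\xi(\kappa_x)=\mathsf AU(x)$ and $\mathsf S^{1/2}\kappa_x=K_x$. Therefore

$$(\lambda-K*N)(x)-\mu(x)\delta(\kappa_x)=\mathsf A\lambda(x)-\mu(x)\mathsf AU(x)+W(\Gamma_x),$$

where

$$\Gamma_x=(\mu(x)\varpi-\bar\mu)K_x+\mu(x)\varpi\,\mathsf q(U,K_x)/\bar\mu.$$

Put $\Gamma_x^0=\mathsf q(U,K_x)-UK_x$. Since $\varpi=1-Y+O(Y^2)$, both $\mu\varpi-\bar\mu+U$ and $\mu\varpi/\bar\mu-1$ are $O(1/\bar\mu)$ in every $L_l(P)$. Also $1-\zeta(x)\le\bar\mu(y)^{-2}+|\mu(x)-\mu(y)|$. It follows that

$$E\big(\Gamma_x(y)-\zeta(x)\Gamma_x^0(y)\big)^2\le C\big\{(\mu(x)-\mu(y))^2+\bar\mu(y)^{-2}\big\}K_1(x-y),$$

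where $K_1$ is the sum of $K^2$ and a rapidly decreasing function. By Plancherel's theorem,

$$\iint(\mu(x)-\mu(y))^2K(x-y)^2\,dx\,dy=\iint|\widehat\mu(\omega')|^2\big(k(\omega+\omega')-k(\omega)\big)^2\le C|\mu|_\beta^2.$$

The rapidly decreasing part obeys the same bound, because $\|\mu-\mu_z\|\le C|z|^\beta|\mu|_\beta$. Combining (21)–(23), we have, up to a negligible function,

$$(\lambda-K*N)(x)-\mu(x)\delta(\kappa_x)=\mathsf A\mu^2(x)+\zeta(x)R(x),\qquad R(x):=\mathsf AQ(x)+W(\Gamma_x^0).\tag{25}$$

*Step 3: the Gaussian limit.* Let $W^0$ be white noise independent of $\xi$. Define $R^0$ by replacing $W$ with $W^0$ in $R$, and put

$$Z^0=U+W^0,\qquad\delta^0(\phi)=\xi(\phi)-W^0(\mathsf S^{1/2}\phi).$$

The field $Z^0$ has spectral density $1/a$. By Wick's formula and $k=as$, the kernel of $R^0$ against $Z^0$ is

$$a_1q_1s_2s_3+k_1s_2(q_3-1)+k_1s_3(q_2-1)=a_1(B-\tau_1).$$

The families $Z^0(\mathcal T)$ and $\delta^0(\mathcal T)$ are orthogonal, and together they span the first chaos of $(\xi,W^0)$. The variable $R^0(0)$ lies in the second chaos. So it differs from its projection on the second chaos of $Z^0$ by a limit of finite sums

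$$F^0=\sum_j\Big\{\big(\xi(\psi_j)+Z^0(\psi_j')\big)\delta^0(\phi_j)-(\phi_j,\psi_j)\Big\},\qquad\phi_j,\psi_j,\psi_j'\in\mathcal T.$$

By (8), (4) and (5), we can fix such a sum with

$$E(R^0(0)-F^0)^2+\frac12\int_\triangle\eta_1s_2s_3q_1^2<c+\varepsilon.\tag{26}$$

In the Poisson model define

$$L_j(x)=\xi(\psi_{j,x})+\int\frac{\psi_{j,x}'}{\bar\mu}(dN-\mu^2dy),\qquad F(x)=\sum_j\{L_j(x)\delta(\phi_{j,x})-(\phi_j,\psi_j)\},$$

$$\Xi(x)=\mu(x)\delta(\kappa_x)+\zeta(x)F(x).$$

By (21) and $K\in L_2\cap L_\infty$, all moments of $R(x)$, $L_j(x)$ and $\delta(\phi_{j,x})$ are bounded uniformly in $n$ and $x$.

Fix $y$ with $w(y)>0$ and move the origin to $x=ry$. Then $\mu\to\infty$ pointwise. In every $L_l(P)$, pointwise and boundedly,

$$\varpi\to1,\qquad(\lambda-\mu^2)/\bar\mu-U\to0,\qquad\lambda\bar\mu^{-2}\to1,\qquad\lambda\bar\mu^{-j}\to0\quad(j>2).$$

By (21) and dominated convergence, the first two moments of $R(ry)-F(ry)$ tend to those of the centered variable $R^0(0)-F^0$. In particular, the cross term between $\mathsf A\mu^2$ and $\zeta(R-F)$ has expectation $o(r^d)$. Since $\|\mathsf A\mu^2\|^2\le r^d|w^2|_\beta^2$, equations (24)–(26) yield

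$$\limsup r^{-d}\big(E\|\lambda-K*N-\Xi\|^2+E\|\mathsf O\lambda\|^2\big)\le|w^2|_\beta^2+(c+\varepsilon)|\{w>0\}|.\tag{27}$$

*Step 4: the side information.* Conditional expectation is a contraction. By (27), it remains to show that $E[\Xi|N,I]$ is negligible.

Let $u\in L_2$ with $\|u\|\le1$ depend only on $N$. Put $\Xi_u=(\Xi,u)$ and

$$v_u=\kappa*(\mu u)+\sum_j\phi_j*(\zeta L_ju).$$

We have $\partial_{\phi_{j,x}}L_j(x)=(\phi_j,\psi_j)$. For each integer $l\ge1$, formula (20) therefore gives

$$E[\Xi_u^{2l}|N]=(2l-1)\,E\big[\Xi_u^{2l-2}\,(\partial_v\Xi_u)|_{v=v_u}\,\big|\,N\big],\tag{28}$$

where

$$\partial_v\Xi_u=\partial_v\delta(v')|_{v'=v_u}+\sum_j\int u(x)\zeta(x)\,\delta(\phi_{j,x})\,(\psi_{j,x},v)\,dx.$$

Let $\Theta$ be the largest of the following:

- the number $1$;
- the suprema over $x\in\operatorname{supp}\mu$ of $|U(\varphi_{i,x})|$, $|L_j(x)|$ and $|\delta(\phi_{j,x})|$;
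- the integrals of $\bar\mu^{-2}dN$ over the unit lattice cubes.

These fields, their derivatives in $x$, and these integrals have uniformly bounded moments of every order. Apply Sobolev's embedding on each of the $O(r^d)$ relevant cubes and take a union bound. This shows that every moment of $\Theta$ is $n^{o(1)}$.

The first two derivatives of $g$ and $\ln g$ are bounded. Hence

$$|\partial_v\delta(v')|\le\|v\|\|v'\|+C\int\big(|\partial_vY||\partial_{v'}Y|+|\partial_v\partial_{v'}Y|\big)(dN+\mu^2dy).$$

A function $\psi$ with spectrum in the unit ball satisfies $\sum_{\rm cubes}\sup|\psi|^2\le C\|\psi\|^2$. Apply this to $\mathsf S^{1/2}v$ and to $x\mapsto(\mathsf S^{1/2}v,\varphi_{i,x})$, and likewise with $v'$. With $\|v\|_*^2=\|v\|^2+\|\mathsf S^{1/2}v\|^2$, we obtain

$$|\partial_v\delta(v')|\le C\Theta^3\|v\|_*\|v'\|_*.$$

Since $ak+k^2\le1$ and $\phi_j\in\mathcal T$, we also have $\|v_u\|_*\le C(\sqrt m+\Theta)$. The derivative in (28) is thus at most $Cm\Theta^5$ in absolute value, uniformly in $u$. Hölder's inequality turns (28) into

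$$E\,\Xi_u^{2l}\le m^l\,n^{o(1)}.$$

For each possible value $j$ of $I$, let $u_j(N)$ be the unit vector in the direction of $E[\Xi|N,I=j]$, or zero if there is none. Then

$$E\|E[\Xi|N,I]\|^2\le E\max_j\Xi_{u_j}^2\le\Big(\sum_jE\,\Xi_{u_j}^{2l}\Big)^{1/l}\le m\,n^{8/l+o(1)}.$$

Since $m=r^\beta$ and $\beta<d$, this is $o(r^d)$ for large $l$. $\square$
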